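\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,mathrsfs}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\mfa}{\mathfrak{a}}
\newcommand{\mfb}{\mathfrak{b}}
\newcommand{\mfc}{\mathfrak{c}}
\newcommand{\mft}{\mathfrak{t}}
\newcommand{\sx}{\mathrm{sx}}
\newcommand{\ind}{\mathbf{I}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{axiom}{Axiom}[section]

\begin{document}

\title{Classifying the pointwise measures of shared information with nonnegative informative and misinformative atoms and a target chain rule}
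\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pointwise partial information decomposition divides the information that source realizations provide about a target realization into shared, unique, and synergistic parts. Makkeh, Gutknecht, and Wibral proved that their differentiable measure $i_\cap^{\sx}$ has informative and misinformative components which satisfy the Williams--Beer axioms and have nonnegative atoms, and that it obeys a target chain rule. We determine all measures that satisfy these axioms, this nonnegativity, and this chain rule. Our setting is that of finite alphabets, with measures that are defined for every number of sources, depend only on the variables in their arguments, and are invariant under relabeling. We show that the measures in question are exactly the calibrated mixtures of monotone tests applied to independent draws from the distribution. Each of them is a limit, at an explicit rate, of measures in the same class whose components differ from those of $i_\cap^{\sx}$ by polynomials and are therefore real analytic. Within the class, $i_\cap^{\sx}$ is determined by a single number: every member assigns at least $\log_2(2/3)$ bit of shared information to the XOR distribution, and a member attaining this value equals $i_\cap^{\sx}$ on all distributions and for any number of sources. The XOR values of the differentiable members fill the interval $[\log_2(2/3),0)$.
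\end{abstract}

\maketitle

\section{Introduction}

In how many ways can the information in an observed set of source values be divided into shared, unique, and synergistic parts? Which of these divisions vary smoothly with the underlying distribution? And how much has to be known about one of them before all of its values are fixed? These questions belong to the pointwise form of partial information decomposition (PID).

Williams and Beer~\cite{WB} showed that a PID is specified by a measure of shared information on a lattice of antichains. Their axioms leave this measure undetermined, and many candidates have since been proposed (see~\cite{Liardi} for a review). Bertschinger et al.~\cite{BROJ} suggested a chain rule for composite targets as a further requirement. Finn and Lizier~\cite{FL18} obtained a pointwise measure $r_{\min}$ with such a rule by decomposing the informative and the misinformative part of the local mutual information separately, each into nonnegative atoms. Their measure involves a minimum and is not differentiable. Makkeh, Gutknecht, and Wibral~\cite{MGW} then introduced the shared-exclusion measure $i_\cap^{\sx}$. Their main result (Theorems IV.1--IV.3 and Sections IV\,B and V\,A of~\cite{MGW}) is that both components of $i_\cap^{\sx}$ satisfy the Williams--Beer axioms, have nonnegative atoms, and are differentiable, and that $i_\cap^{\sx}$ obeys the target chain rule.

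Later work has derived $i_\cap^{\sx}$ from logical principles~\cite{Bits} and proposed versions for continuous variables~\cite{SP,Ehrlich}. Gutknecht~\cite{SCR} has shown that $i_\cap^{\sx}$ and $r_{\min}$ also obey a source chain rule. Matthias et al.~\cite{Matthias} proved that a target chain rule and invariance under relabeling rule out nonnegativity of all averaged atoms, which is a reason to ask for nonnegativity of the two components instead. Finn and Lizier~\cite{FL20} characterized the minimum under the assumption that only marginal probabilities are used. To our knowledge, however, $i_\cap^{\sx}$, $r_{\min}$, and their convex combinations have remained the only known measures, for arbitrarily many sources, that combine the axioms, componentwise nonnegativity, and the target chain rule. Among them only $i_\cap^{\sx}$ is differentiable.

Here we strengthen the result of~\cite{MGW} to a necessary and sufficient condition. Call a measure \emph{admissible} if it has the three properties just listed, is defined for any number of finite-valued sources, depends only on the variables in its arguments, and is invariant under relabeling. We prove the following.
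\begin{enumerate}
\item The admissible measures are exactly the measures $i_\cap^\nu$ built from calibrated families of monotone tests (Theorem~\ref{thm:class}). The nonnegativity theorem of~\cite{MGW} is one direction of this statement for one particular family.
\item Every admissible measure is a difference of components lying between those of $i_\cap^{\sx}$ and $r_{\min}$. If it agrees with $i_\cap^{\sx}$ on XOR, then it agrees with $i_\cap^{\sx}$ everywhere (Theorem~\ref{thm:rigid}).
\item Every admissible measure is a limit of real-analytic admissible measures (Theorem~\ref{thm:smooth}). All differentiable admissible measures are negative on XOR, and we find the exact range of their values there (Theorem~\ref{thm:range}).
\end{enumerate}

Several ingredients come from earlier work. The representation of a surprisal by a harmonic sum over independent draws is used by Li~\cite[Sec.~X]{Li}. That mixtures of minima of monotone set functions have nonnegative atoms underlies the proofs in~\cite{WB,FL18} and is made explicit in~\cite{VS}. The main step here is the converse statement that independent draws account for every admissible measure. Its proof combines a Bernstein-type approximation, Friedgut's junta theorem~\cite{Friedgut}, and a compactness argument modeled on that for graph limits~\cite{LS}.

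Section~\ref{sec:def} defines the measures $i_\cap^\nu$, and Section~\ref{sec:known} recovers the two known measures from the definition. Section~\ref{sec:lattice} states the axioms and the theorems. Section~\ref{sec:disc} discusses their consequences and scope, and Section~\ref{sec:ex} gives examples. The proofs are in the appendices.

\section{\label{sec:def}Definition of the measures $i_\cap^\nu$ of pointwise shared information}

Let the sources $S_1,\ldots,S_n$ and the target $T$ be finite-valued random variables on a probability space with measure $\mP$. Fix a realization $(t,s)$ of positive probability. A \emph{collection} is a nonempty set $\bfa\subseteq[n]$. It determines the variable $S_\bfa=(S_i)_{i\in\bfa}$, with alphabet $\mathcal A_\bfa$, and the event $\mfa=\{S_\bfa=s_\bfa\}$. We write $\mft=\{T=t\}$ and $\ind[\cdot]$ for an indicator. Logarithms are natural unless a value is given in bits.

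The definition has three steps: we introduce tests, weight them, and count the weight of the tests that several events pass together.

First, a \emph{test} is a Borel function $f:(0,1]\times\{0,1\}^\NN\to\{0,1\}$ such that
\begin{equation}
f(p,x)\ge f(p',x')\quad\text{whenever } p\le p' \text{ and } x_k\le x'_k \text{ for all } k .
\end{equation}
Let $\omega_1,\omega_2,\ldots$ be independent draws from $\mP$. An event $\mfa$ of positive probability \emph{passes} the test if
\[
f\big(\mP(\mfa),(\ind[\omega_k\in\mfa])_{k\ge1}\big)=1 .
\]
Thus a test sees how probable the event is and which draws it excludes. If an event passes, then so does every smaller event of positive probability.

Second, let $\xi^p$ denote a sequence of independent bits, each equal to $1$ with probability $p$. A \emph{calibrated family} consists of a $\sigma$-finite measure space $(\Theta,\nu)$ and tests $f_\theta$, jointly measurable in $(\theta,p,x)$, such that
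\begin{equation}\label{eq:cal}
\int_\Theta \EE f_\theta(p,\xi^p)\,\nu(d\theta)=-\ln p\qquad(0<p\le1).
\end{equation}
In words, the expected weight of the tests that an event passes is its surprisal. We refer to the family simply as $\nu$.

Third, put
\begin{equation}\label{eq:hnu}
h^\nu_{\mP}(\bfa_1;\ldots;\bfa_m):=\int_\Theta\Pr\big[\mfa_1,\ldots,\mfa_m\text{ all pass }f_\theta\big]\,\nu(d\theta),
\end{equation}
where all $m$ events are tested on the same draws. For a list $\alpha=(\bfa_1;\ldots;\bfa_m)$ we define
\begin{equation}\label{eq:inu}
i_\cap^{\nu+}(t:\alpha):=h^\nu_{\mP}(\alpha),\qquad
i_\cap^{\nu-}(t:\alpha):=h^\nu_{\mP(\cdot\mid\mft)}(\alpha),\qquad
i_\cap^\nu:=i_\cap^{\nu+}-i_\cap^{\nu-}.
\end{equation}
One family $\nu$ serves for all $n$, all alphabets, and all distributions.

\section{\label{sec:known}Known measures from exclusions of independent draws}

\subsection{Shared exclusions}

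Give the test $\ind[x_1=\cdots=x_k=0]$ the weight $1/k$, for $k=1,2,\ldots$. An event passes this test when it excludes each of the first $k$ draws. The family is calibrated because $\sum_k(1-p)^k/k=-\ln p$, which is the harmonic representation in~\cite{Li}. Several events pass together exactly when their union passes. Hence
\begin{equation}\label{eq:sx}
h^\nu_{\mP}(\alpha)=\sum_{k\ge1}\frac{\big(1-\mP(\mfa_1\cup\cdots\cup\mfa_m)\big)^k}{k}
=-\ln\mP(\mfa_1\cup\cdots\cup\mfa_m)=:h^{\sx}_{\mP}(\alpha),
\end{equation}
and~\eqref{eq:inu} gives the measure $i_\cap^{\sx}$ of~\cite{MGW} with its components $i_\cap^{\sx\pm}$.

\subsection{Minimum surprisal}

A test may also ignore the draws. Take $f_\theta(p,x)=\ind[p<\theta]$ and $\nu(d\theta)=d\theta/\theta$ on $(0,1)$. Then $h^\nu_{\mP}(\alpha)=\min_j(-\ln\mP(\mfa_j))$, and~\eqref{eq:inu} gives the measure $r_{\min}$ of~\cite{FL18} with its components $r^\pm_{\min}$.

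\section{\label{sec:lattice}Lattice structure and differentiability}

\subsection{Lattice structure}

Let $\mathscr A([n])$ be the set of nonempty antichains of collections. It is ordered by setting $\beta\preceq\alpha$ when every member of $\alpha$ contains a member of $\beta$. This is the redundancy lattice of~\cite{WB}.

By a \emph{pointwise measure} we mean a rule that assigns a real number $i_\cap(t:\bfa_1;\ldots;\bfa_m)$ to every finite-valued system $(T,S_1,\ldots,S_n)$, with $n$ arbitrary, every realization of positive probability, and every nonempty list of collections. We make two standing assumptions:
\begin{itemize}
\item the number depends only on the joint distribution of $T,S_{\bfa_1},\ldots,S_{\bfa_m}$ and on their realized values;
\item it is unchanged when one of these variables is re-encoded by a map that is injective on its support.
\end{itemize}
A pointwise measure is \emph{admissible} if it can be written as $i_\cap=i_\cap^+-i_\cap^-$, with pointwise measures $i_\cap^\pm$, so that the following five axioms hold. The first three are the pointwise Williams--Beer axioms of~\cite{FL18,MGW}. The last two are further properties proved for $i_\cap^{\sx}$ in~\cite{MGW}.

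\begin{axiom}[Symmetry]\label{ax:sym}
The values $i_\cap^\pm(t:\bfa_1;\ldots;\bfa_m)$ do not depend on the order of the collections.
\end{axiom}

\begin{axiom}[Monotonicity]\label{ax:mono}
Appending a collection to the list does not increase $i_\cap^\pm$. It leaves $i_\cap^\pm$ unchanged if the new collection contains one already listed.
\end{axiom}

\begin{axiom}[Self-redundancy]\label{ax:self}
$i_\cap^+(t:\bfa)=-\ln\mP(\mfa)$ and $i_\cap^-(t:\bfa)=-\ln\mP(\mfa\mid\mft)$.
\end{axiom}

\begin{axiom}[Nonnegative atoms]\label{ax:pos}
The atoms $\pi_\pm$, defined on $\mathscr A([n])$ by $i_\cap^\pm(t:\alpha)=\sum_{\beta\preceq\alpha}\pi_\pm(t:\beta)$, are nonnegative.
\end{axiom}

\begin{axiom}[Target chain rule]\label{ax:chain}
For $T=(T_1,T_2)$,
\[
i_\cap(t_1,t_2:\alpha)=i_\cap(t_1:\alpha)+i_\cap(t_2:\alpha\mid t_1),
\]
where the last term is the same measure evaluated under $\mP(\cdot\mid T_1=t_1)$.
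\end{axiom}

No continuity is assumed. Monotonicity of $i_\cap^\pm$ along the lattice follows from Axiom~\ref{ax:pos}. Our main theorem describes all solutions of these axioms.

\begin{theorem}\label{thm:class}
A pointwise measure is admissible if and only if it equals $i_\cap^\nu$ for some calibrated family $\nu$. For every such family the components $i_\cap^{\nu\pm}$ satisfy Axioms~\ref{ax:sym}--\ref{ax:pos}, with atoms
\begin{equation}\label{eq:atoms}
\pi^\nu_\pm(t:\alpha)=\int_\Theta\Pr\big[\alpha\text{ is the set of minimal collections whose events pass }f_\theta\big]\,\nu(d\theta).
\end{equation}
Here the tests are run under $\mP$ for $\pi_+^\nu$ and under $\mP(\cdot\mid\mft)$ for $\pi_-^\nu$.
\end{theorem}

Sufficiency is proved in Appendix~\ref{apx:A} and necessity in Appendix~\ref{apx:B}. The family $\nu$ is not unique, since one may for instance renumber the draws. The components $i_\cap^{\nu\pm}$ are determined by $i_\cap$, because $h_{\mP}^\nu(\alpha)$ is the value of $i_\cap^\nu$ for the target $T=(S_1,\ldots,S_n)$.

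The next theorem locates $i_\cap^{\sx}$ in the class. By XOR we mean the system in which $S_1,S_2$ are independent fair bits and $T=S_1\oplus S_2$.

\begin{theorem}\label{thm:rigid}
Let $i_\cap=i_\cap^\nu$ be admissible.
\begin{enumerate}
\item[(i)] For every list of $m$ collections,
\[
i_\cap^{\sx\pm}\le i_\cap^{\nu\pm}\le r_{\min}^\pm\le i_\cap^{\sx\pm}+\ln m .
\]
In particular, $|i_\cap-i_\cap^{\sx}|\le\ln m$.
\item[(ii)] On XOR, $i_\cap(t:\{1\};\{2\})$ has the same value $\chi$ at all four realizations, and $\ln(2/3)\le\chi\le0$.
\item[(iii)] $\chi=\ln(2/3)$ if and only if $i_\cap=i_\cap^{\sx}$ for every number of sources, every distribution, every realization, and every list of collections.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are elementary. Part (iii) rests on Theorem~\ref{thm:class} (see Appendix~\ref{apx:C}).

\subsection{Differentiability}

Fix the alphabets and a realization $(t,s)$. We call a function of the distribution \emph{analytic} if it extends real analytically to a neighborhood of every distribution with $\mP(T=t,S=s)>0$. This covers the interior of the probability simplex and every boundary point at which the realization is possible. The measure $i_\cap^{\sx}$ is analytic in this sense. It turns out that any admissible measure can be made analytic by an arbitrarily small change, with all five axioms kept exactly. We write $I_\cap$ for the average of $i_\cap$ over realizations.

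\begin{theorem}\label{thm:smooth}
Let $i_\cap=i_\cap^\nu$ be admissible. For every $N\ge1$ there is a calibrated family $\nu_N$ with the following properties, for all systems and all lists $\alpha=(\bfa_1;\ldots;\bfa_m)$.
\begin{enumerate}
\item[(i)] $i_\cap^{\nu_N+}-i_\cap^{\sx+}$ is a polynomial of degree at most $N$ in the probabilities $\mP(S=s')$, and $i_\cap^{\nu_N-}-i_\cap^{\sx-}$ is the same polynomial in the probabilities $\mP(S=s'\mid\mft)$. Hence $i_\cap^{\nu_N\pm}$ and all their atoms are analytic.
\item[(ii)] We have
\[
\big|i_\cap^{\nu_N+}(t:\alpha)-i_\cap^{\nu+}(t:\alpha)\big|\le\sqrt{\frac{2^{m+1}}{N}}\;\sum_{j=1}^m\frac1{\mP(\mfa_j)},
\]
and the same holds for the misinformative components with $\mP(\mfa_j\mid\mft)$ in place of $\mP(\mfa_j)$.
\item[(iii)] Uniformly on the closed simplex, and for every target alphabet,
\[
\big|I_\cap^{\nu_N}(T:\alpha)-I_\cap(T:\alpha)\big|\le2\sqrt{\frac{2^{m+1}}{N}}\;\sum_{j=1}^m|\mathcal A_{\bfa_j}| .
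\]
\end{enumerate}
\end{theorem}

Differentiability does exclude one endpoint of the range in Theorem~\ref{thm:rigid}(ii). To state this, recall the pointwise source chain rule of~\cite{SCR},
\begin{equation}\label{eq:scr}
i_\cap(t:\bfa_1\cup\bfc;\ldots;\bfa_m\cup\bfc)=\ln\frac{\mP(\mft\mid\mfc)}{\mP(\mft)}+i_\cap(t:\bfa_1;\ldots;\bfa_m\mid s_\bfc).
\end{equation}

\begin{theorem}\label{thm:range}
If an admissible measure is differentiable on the interior of the simplex for binary $T,S_1,S_2$, then its XOR value satisfies $\ln(2/3)\le\chi<0$. Every number in this interval is the XOR value of an admissible measure that has analytic components and also obeys~\eqref{eq:scr}.
\end{theorem}

\section{\label{sec:disc}Discussion}

\subsection{Direct consequences of the classification}

\paragraph{Dependence on events.} The definition of a pointwise measure allows it to use the whole joint distribution of its arguments. By Theorem~\ref{thm:class}, an admissible measure uses only the joint distribution of the indicators of $\mft,\mfa_1,\ldots,\mfa_m$. A restriction of this kind is postulated as a separate axiom in~\cite{FL18}. Here it is a consequence of the other axioms.

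\paragraph{Continuity.} Every admissible measure is locally Lipschitz in the distribution wherever the realization has positive probability (Lemmas~\ref{lem:target} and~\ref{lem:events}).

\paragraph{Negative shared information.} The negative value of $i_\cap^{\sx}$ on XOR is interpreted in~\cite{MGW} as misinformation. By Theorem~\ref{thm:range}, its sign is shared by all differentiable admissible measures. Its magnitude is the largest that the axioms permit, and other analytic measures make it as small as desired.

\subsection{Operational interpretation of $i_\cap^\nu$}

Suppose that each collection is observed by one agent, and that all agents are shown the same list of alternative outcomes drawn from the distribution. Each agent crosses out the alternatives that contradict their observation. A test is a standard of success that becomes easier to meet as more is ruled out. The informative shared information is the expected weight of the standards met by all the agents in question. By~\eqref{eq:atoms}, an atom is the expected weight of the standards met by exactly a prescribed set of agents. The misinformative quantities arise in the same way when the alternatives are drawn among the outcomes with the true target value. Theorem~\ref{thm:class} says that every admissible measure has an interpretation of this form.

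\subsection{Scope of the assumptions}

The proof of necessity applies the axioms to auxiliary systems with many sources, and some use of more than two sources is unavoidable. For two sources alone, the shared surprisal
\[
\max\Big\{0,\ \ln\frac{\mP(S_1=s_1,S_2=s_2)}{\mP(S_1=s_1)\,\mP(S_2=s_2)}\Big\}
\]
of Ince~\cite{Ince} has nonnegative atoms. Used as in~\eqref{eq:inu}, it gives the value $-\ln2$ on XOR, which is outside the range of Theorem~\ref{thm:rigid}. Our results concern finite alphabets and pointwise measures. They make no claim about measures that are defined only on average.

\section{\label{sec:ex}Examples}

\subsection{Measures that tolerate several compatible draws}

An event fails a test of the family~\eqref{eq:sx} as soon as one of the inspected draws is compatible with it. A natural variant tolerates $k-1$ such draws. Fix $k\ge1$ and give the test $\ind[x_1+\cdots+x_l<k]$ the weight $1/l$, for $l\ge k$. Let $h^{(k)}$ and $i_\cap^{(k)}$ be the resulting quantities~\eqref{eq:hnu} and~\eqref{eq:inu}. Write $H_l=1+\frac12+\cdots+\frac1l$, with $H_0=0$.

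\begin{proposition}\label{prop:k}
This family is calibrated, and
\begin{equation}\label{eq:k}
h^{(k)}_{\mP}(\alpha)=h^{\sx}_{\mP}(\alpha)+\EE H_{\kappa-1}-H_{k-1},
\end{equation}
where $\kappa$ is the number of independent draws from $\mP(\cdot\mid\mfa_1\cup\cdots\cup\mfa_m)$ needed until some $\mfa_j$ contains $k$ of them. The measure $i_\cap^{(k)}$ has analytic components and obeys~\eqref{eq:scr}. It equals $i_\cap^{\sx}$ for $k=1$ and converges pointwise to $r_{\min}$ as $k\to\infty$.
\end{proposition}

For $k=m=2$, we have $\kappa=3$ when one of the first two draws lies in $\mfa_1\setminus\mfa_2$ and the other in $\mfa_2\setminus\mfa_1$, and $\kappa=2$ otherwise. This gives the closed form
\begin{equation}\label{eq:two}
h^{(2)}_{\mP}(\bfa_1;\bfa_2)=-\ln\mP(\mfa_1\cup\mfa_2)+\frac{\mP(\mfa_1\setminus\mfa_2)\,\mP(\mfa_2\setminus\mfa_1)}{\mP(\mfa_1\cup\mfa_2)^2}.
\end{equation}

\subsection{Probability distribution XOR}

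For an admissible measure with value $\chi$, the shared atom is $\chi$, each unique atom is $-\chi$, and the synergy is $\ln2+\chi$. In bits, $\chi$ is about $-0.585$ for $i_\cap^{\sx}$ and $0$ for $r_{\min}$. For $i_\cap^{(2)}$, Eq.~\eqref{eq:two} gives $\chi=\ln(2/3)+1/9$, or about $-0.425$ bit.

If the target is replaced by the copy $T=(S_1,S_2)$, the shared information becomes $\chi+\ln2\ge\ln(4/3)$. It has often been argued that this value should vanish (see~\cite{Liardi}). By Theorem~\ref{thm:rigid}, $i_\cap^{\sx}$ comes strictly closer to zero than any other admissible measure.

\subsection{Probability distribution \textsc{PwUnq}}

In this example from~\cite{FL18}, the triple $(s_1,s_2,t)$ is uniform on $(0,1,1)$, $(1,0,1)$, $(0,2,2)$, and $(2,0,2)$. At each realization one source event contains the other, so the bounds $i_\cap^{\sx\pm}$ and $r_{\min}^\pm$ of Theorem~\ref{thm:rigid} coincide, and all equal $\ln2$. Thus every admissible measure assigns zero shared information to this distribution.

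\appendix

\section{\label{apx:A}Lattice structure: supporting proofs}

\subsection{Calibrated families give admissible measures}

\begin{proof}[Proof of Theorem~\ref{thm:class}, sufficiency]
The quantity~\eqref{eq:hnu} is finite by~\eqref{eq:cal} and depends only on the joint distribution of the indicators of $\mfa_1,\ldots,\mfa_m$. So $i_\cap^{\nu\pm}$ are pointwise measures. Axiom~\ref{ax:sym} and the inequality in Axiom~\ref{ax:mono} are immediate, and Axiom~\ref{ax:self} is~\eqref{eq:cal}.

Fix $\theta$ and the draws. If $\bfa\subseteq\bfb$, then $\mfb\subseteq\mfa$, so $\mfb$ passes whenever $\mfa$ does. This gives the equality in Axiom~\ref{ax:mono}. It also shows that the passing collections are closed under taking supersets. If there are any, let $\beta$ be the antichain of the minimal ones. Then all members of $\alpha$ pass if and only if $\beta\preceq\alpha$. Taking expectations and integrating over $\theta$ shows that the numbers~\eqref{eq:atoms} satisfy the equations defining the atoms. This proves Axiom~\ref{ax:pos}.

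Finally, Axiom~\ref{ax:chain} is the identity
\[
h^\nu_{\mP}-h^\nu_{\mP(\cdot\mid\mft_1\cap\mft_2)}
=\big(h^\nu_{\mP}-h^\nu_{\mP(\cdot\mid\mft_1)}\big)+\big(h^\nu_{\mP(\cdot\mid\mft_1)}-h^\nu_{\mP(\cdot\mid\mft_1\cap\mft_2)}\big).\qedhere
\]
\end{proof}

\subsection{Reduction to a function of events}

From now on $i_\cap$ is an arbitrary admissible measure. For a list $\alpha$, let $R=(S_{\bfa_1},\ldots,S_{\bfa_m})$ have realized value $r$. Define
\[
h_{\mP}(\alpha):=i_\cap(r:\alpha),
\]
with $R$ as the target. This number does not change when further sources are added to the system. For $i_\cap=i_\cap^\nu$ it equals $h_{\mP}^\nu(\alpha)$.

\begin{lemma}\label{lem:target}
For every target, $i_\cap(t:\alpha)=h_{\mP}(\alpha)-h_{\mP(\cdot\mid\mft)}(\alpha)$. Moreover, $h_{\mP}$ satisfies the conditions that Axioms~\ref{ax:sym}--\ref{ax:pos} impose on $i_\cap^+$.
\end{lemma}

\begin{proof}
By Axioms~\ref{ax:sym} and~\ref{ax:mono}, any list may be replaced by the antichain of its minimal members. Together with Axiom~\ref{ax:pos} they give
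\begin{equation}\label{eq:trivial}
0\le i_\cap^\pm(t:\alpha)\le i_\cap^\pm(t:\bfa_1).
\end{equation}
By Axiom~\ref{ax:self}, $i_\cap(\,\cdot:\alpha)$ therefore vanishes under any distribution that gives $\mfa_1$ probability one. In particular $i_\cap(t:\alpha\mid r)=0$. The targets $(T,R)$ and $(R,T)$ are re-encodings of each other, so Axiom~\ref{ax:chain} yields
\[
i_\cap(t:\alpha)+i_\cap(r:\alpha\mid t)=i_\cap(r:\alpha)+i_\cap(t:\alpha\mid r)=h_{\mP}(\alpha).
\]
This is the first claim. Apply it to the target $T=(S_1,\ldots,S_n)$. Both $h_{\mP(\cdot\mid S=s)}(\alpha)$ and $i_\cap^-(s:\alpha)$ vanish by~\eqref{eq:trivial}. Hence $h_{\mP}(\alpha)=i_\cap^+(s:\alpha)$ for all $\alpha$ simultaneously, which gives the second claim.
\end{proof}

Regard the atoms of $h_{\mP}$ as a finite measure $\pi$ on $\mathscr A([n])$, and put $D(\bfa)=\{\beta:\beta\preceq\{\bfa\}\}$. Then
\begin{equation}\label{eq:sets}
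h_{\mP}(\bfa_1;\ldots;\bfa_m)=\pi\Big(\bigcap_jD(\bfa_j)\Big),\qquad \pi(D(\bfa))=-\ln\mP(\mfa).
\end{equation}
These sets respect inclusions of events as well as inclusions of index sets:
\begin{equation}\label{eq:incl}
\mfa\subseteq\mfb\quad\Longrightarrow\quad\pi\big(D(\bfb)\setminus D(\bfa)\big)=0 .
\end{equation}
Indeed, the event of the collection $\bfa\cup\bfb$ is then $\mfa$. So $D(\bfa\cup\bfb)$, which contains both $D(\bfa)$ and $D(\bfb)$, has the same measure as $D(\bfa)$.

Let $Q_m$ be the set of probability vectors $q$ on $\{0,1\}^m$ with $q(\mathbf1)>0$, where $\mathbf1=(1,\ldots,1)$. For $q\in Q_m$, let $p_j$ be the probability that the $j$th coordinate is $1$. Write $d(q,q')=\frac12\sum_y|q(y)-q'(y)|$.

\begin{lemma}\label{lem:events}
There is a function $h$ on $\bigcup_mQ_m$ such that $h_{\mP}(\alpha)=h(q)$ whenever $q$ is the joint distribution of the indicators of $\mfa_1,\ldots,\mfa_m$. For $q,q'\in Q_m$ it satisfies
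\begin{gather}
-\ln\big(1-q(\mathbf0)\big)\le h(q)\le\min_j(-\ln p_j),\label{eq:sandwich}\\
h(q)-h(q')\le d(q,q')\sum_{j=1}^m\frac1{p_j}.\label{eq:lip}
\end{gather}
In particular, $h$ is locally Lipschitz on $Q_m$.
\end{lemma}

\begin{proof}
Add the indicators of $\mfa_1,\ldots,\mfa_m$ and of their union as new sources, with realized value $1$. In the enlarged system, \eqref{eq:incl} shows that the set $D$ of the $j$th indicator agrees with $D(\bfa_j)$ up to a null set. By~\eqref{eq:sets}, $h_{\mP}(\alpha)$ equals the value of $h_{\mP}$ on the list of the $m$ indicator sources, and that value depends only on $q$. Up to a null set, the set $D$ of the indicator of the union is contained in every $D(\bfa_j)$. This gives the lower bound in~\eqref{eq:sandwich}. The upper bound is immediate from~\eqref{eq:sets}.

For~\eqref{eq:lip}, couple $Y\sim q$ and $Y'\sim q'$ so that $\Pr[Y=Y'=y]=\min\{q(y),q'(y)\}$ for all $y$. Then $\Pr[Y\ne Y']=d:=d(q,q')$. Take the $3m$ sources $Y_j$, $Y_j'$, and $\max\{Y_j,Y'_j\}$, all with realized value $1$. This realization has positive probability. Call the corresponding sets $D_j$, $D_j'$, and $D_j''$. By~\eqref{eq:incl}, $D_j''\subseteq D_j\cap D_j'$ up to a null set. Therefore
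\[
h(q)-h(q')\le\sum_j\pi(D_j\setminus D_j')\le\sum_j\big(\pi(D_j)-\pi(D_j'')\big)\le\sum_j\ln\frac{p_j+d}{p_j}\le\sum_j\frac d{p_j}.\qedhere
\]
\end{proof}

\subsection{Approximation by finitely many draws}

For $q\in Q_m$, let $X^1,\ldots,X^m$ be random bit sequences whose columns $(X_k^1,\ldots,X_k^m)$, $k\ge1$, are independent with distribution $q$. Each $X^j$ is distributed as $\xi^{p_j}$. In this notation~\eqref{eq:hnu} reads
\[
h^\nu(q)=\int\EE\prod_jf_\theta(p_j,X^j)\,\nu(d\theta).
\]
A function on $\{0,1\}^N$ is applied to a sequence by reading its first $N$ entries.

\begin{lemma}\label{lem:bern}
For each $N\ge1$ there is a finite measure $\lambda_N$ on the nonincreasing functions $\phi:\{0,1\}^N\to\{0,1\}$ such that, for all $m$ and all $q\in Q_m$, the quantity
\[
h_N(q):=\int\EE\prod_{j=1}^m\phi(X^j)\,\lambda_N(d\phi)
\]
satisfies
\begin{equation}\label{eq:rate}
|h_N(q)-h(q)|\le\sqrt{\frac{2^{m-1}}N}\;\sum_j\frac1{p_j}.
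\end{equation}
For $m=1$, with $p=p_1$ and $B$ binomial with parameters $N$ and $p$, it equals
\begin{equation}\label{eq:ell}
\ell_N(p):=\sum_{b=1}^N\ln\Big(1+\frac1b\Big)\Pr[B<b].
\end{equation}
\end{lemma}

\begin{proof}
Take the uniform distribution on $\{0,1,\ldots,N\}$. For every $x\in\{0,1\}^N$ introduce a source $S_x$ with $S_x(0)=1$ and $S_x(k)=x_k$ for $k\ge1$. Consider the realization in which all $2^N$ sources equal $1$, and let $D_x$ be the set $D$ of the single source $S_x$. By~\eqref{eq:incl}, the function $\phi_\beta(x)=\ind[\beta\in D_x]$ is nonincreasing whenever $\pi(\{\beta\})>0$. Let $\lambda_N$ be the image of $\pi$ under $\beta\mapsto\phi_\beta$.

Apply~\eqref{eq:sets} and Lemma~\ref{lem:events} to the sources indexed by the first $N$ entries of $X^1,\ldots,X^m$. This gives
\[
h_N(q)=\EE\,h(\hat q),\qquad \hat q=\frac1{N+1}\Big(\delta_{\mathbf1}+\sum_{k=1}^N\delta_{(X_k^1,\ldots,X_k^m)}\Big).
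\]
For $m=1$ the right-hand side is $\EE\ln\frac{N+1}{B+1}$, which is~\eqref{eq:ell}.

Adding variances and squared biases, we obtain
\[
\sum_y\EE\big(\hat q(y)-q(y)\big)^2\le\frac{N+2}{(N+1)^2}\le\frac1N,
\]
and hence $\EE\,d(q,\hat q)^2\le2^{m-2}/N$. The $j$th marginal of $\hat q$ is $\hat p_j=(B_j+1)/(N+1)$, where $B_j$ is binomial with parameters $N$ and $p_j$. Thus
\[
\EE\,\hat p_j^{-2}\le2\,\EE\frac{(N+1)(N+2)}{(B_j+1)(B_j+2)}\le\frac2{p_j^2}.
\]
Now use~\eqref{eq:lip} for the pairs $(q,\hat q)$ and $(\hat q,q)$, take expectations, and apply the Cauchy--Schwarz inequality. This gives~\eqref{eq:rate}.
\end{proof}

We shall also use the identity
\begin{equation}\label{eq:logid}
-\ln p=\sum_{b=1}^N\frac1b\Pr[B<b]+\sum_{k>N}\frac{(1-p)^k}k .
\end{equation}
Both sides vanish at $p=1$. Since $\frac d{dp}\Pr[B<b]=-\frac bp\Pr[B=b]$, the two sums have derivatives $-(1-(1-p)^N)/p$ and $-(1-p)^N/p$, which proves~\eqref{eq:logid}. In particular, $\ell_N(p)\le-\ln p$.

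\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $\nu_N$ consist of three groups of tests:
\begin{enumerate}
\item the functions $\phi$, weighted by $\lambda_N$;
\item the tests $\ind[x_1+\cdots+x_N<b]$ for $1\le b\le N$, with the positive weights $\frac1b-\ln(1+\frac1b)$;
\item the tests $\ind[x_1=\cdots=x_k=0]$ for $k>N$, with weights $\frac1k$.
\end{enumerate}
By~\eqref{eq:ell} and~\eqref{eq:logid}, this family is calibrated.

The first two groups inspect only $N$ draws, so they contribute a polynomial in $q$ of degree at most $N$. By~\eqref{eq:sx}, the third group contributes $h^{\sx}(q)-\sum_{k\le N}q(\mathbf0)^k/k$. Since $q$ is linear in the source probabilities, this proves (i).

The contribution of the last two groups is nonnegative and at most their contribution for the first event alone. So
\[
0\le h^{\nu_N}(q)-h_N(q)\le-\ln p_1-\ell_N(p_1)\le\frac1{\sqrt N\,p_1},
\]
where the last step is~\eqref{eq:rate} with $m=1$. Combining this with~\eqref{eq:rate} gives (ii). Finally, the averages of $1/\mP(\mfa_j)$ and of $1/\mP(\mfa_j\mid\mft)$ over realizations are at most $|\mathcal A_{\bfa_j}|$. This gives (iii).
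\end{proof}

\section{\label{apx:B}Constructing the tests from an admissible measure}

We now let $N\to\infty$ in Lemma~\ref{lem:bern}. The difficulty is that a sequence of Boolean functions can depend on more and more coordinates. We show that, for monotone functions, all that survives of this diffuse dependence is a dependence on the bias $p$.

\subsection{One set of coordinates for all biases}

The total influence of $\phi:\{0,1\}^N\to\{0,1\}$ at bias $p$ is the sum over $k$ of the probabilities that flipping the $k$th entry of $\xi^p$ changes $\phi(\xi^p)$. For nonincreasing $\phi$, it equals $-\frac d{dp}\EE\phi(\xi^p)$ by the Margulis--Russo formula~\cite[Sec.~8.4]{OD}. We use Friedgut's junta theorem in its form for biased product measures.

\begin{theorem}[{\cite{Friedgut}; see \cite[Sec.~10.3]{OD}}]\label{thm:friedgut}
For every $\varepsilon\in(0,\frac12)$ there is an integer $L\ge1$ with the following property. Let $N$ be arbitrary and $p\in[\varepsilon,1-\varepsilon]$. If $\phi:\{0,1\}^N\to\{0,1\}$ has total influence at most $1/\varepsilon$ at bias $p$, then there is a Boolean function $\psi$ of at most $L$ coordinates with $\Pr[\phi(\xi^p)\ne\psi(\xi^p)]\le\varepsilon$.
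\end{theorem}

\begin{lemma}\label{lem:junta}
For every $\delta\in(0,1]$ there is an integer $K(\delta)$ with the following property. For every $N$ and every nonincreasing $\phi:\{0,1\}^N\to\{0,1\}$ there is a set $J$ of at most $K(\delta)$ coordinates with
\[
\int_0^1\EE\Var\big(\phi(\xi^p)\mid\xi^p_J\big)\,dp\le\delta .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\delta/6$, take $L$ from Theorem~\ref{thm:friedgut}, and let $\mu(p)=\EE\phi(\xi^p)$. Cut $[\varepsilon,1-\varepsilon]$ into $M$ intervals of equal length $\eta\le\min\{\varepsilon^2,\varepsilon/L\}$, with $M$ depending only on $\varepsilon$. Call an interval steep if $\mu$ drops by more than $\eta/\varepsilon$ across it. The steep intervals have total length at most $\varepsilon$.

In any other interval, the mean value theorem gives a point $p_0$ with $-\mu'(p_0)\le1/\varepsilon$. Let $\psi$ be the function that Theorem~\ref{thm:friedgut} provides at $p_0$. For $p$ in the same interval, couple $\xi^p$ and $\xi^{p_0}$ so that they are ordered coordinatewise. Since $\phi$ is monotone,
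\[
\Pr[\phi(\xi^p)\ne\phi(\xi^{p_0})]=|\mu(p)-\mu(p_0)|\le\eta/\varepsilon\le\varepsilon .
\]
Also $\Pr[\psi(\xi^p)\ne\psi(\xi^{p_0})]\le L\eta\le\varepsilon$. Hence $\Pr[\phi(\xi^p)\ne\psi(\xi^p)]\le3\varepsilon$ on the whole interval.

Let $J$ collect the coordinates used by these functions $\psi$, so that $|J|\le ML$. Conditional expectation minimizes the mean square error, so the integrand is at most $3\varepsilon$ on the intervals that are not steep. The rest of $[0,1]$ has length at most $3\varepsilon$, and the integrand is at most $1$ there.
\end{proof}

Put $k_l=K(1)+K(\frac12)+\cdots+K(\frac1l)$, and write $x_{\le k}$ for the first $k$ entries of $x$. Call a nonincreasing Boolean function of finitely many coordinates \emph{sorted} if
\[
\int_0^1\EE\Var\big(\phi(\xi^p)\mid\xi^p_{\le k_l}\big)\,dp\le\frac1l\qquad\text{for all }l\ge1 .
\]
Every nonincreasing $\phi$ becomes sorted after a permutation of its coordinates: list the sets $J$ of Lemma~\ref{lem:junta} for $\delta=1,\frac12,\frac13,\ldots$ in this order, omitting repetitions. Such a permutation does not change $\EE\prod_j\phi(X^j)$, because the columns are independent and identically distributed. We may therefore assume that each $\lambda_N$ is concentrated on sorted functions.

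\subsection{A compact space of tests}

Let $\mathcal M$ be the set of right-continuous nonincreasing functions $(0,1)\to[0,1]$, with the $L^1$ metric. By Helly's selection theorem it is compact. Convergence in $\mathcal M$ implies pointwise convergence at every continuity point of the limit. The value and the left limit of $u\in\mathcal M$ at $p$ are limits of averages of $u$ over one-sided intervals, so they are Borel functions of $(u,p)$.

Let $W$ be the countable set of finite binary words, including the empty word $\varnothing$. To a sorted $\phi$ associate the element $g_\phi\in\mathcal M^W$ given by
\[
g_\phi(w,p)=\EE\big[\phi(\xi^p)\mid\xi^p_{\le k}=w\big]\qquad(w\in\{0,1\}^k).
\]
Let $\mathcal G$ be the closure of the set of all $g_\phi$ in $\mathcal M^W$. It is compact and metrizable. For $g\in\mathcal G$ put
\[
\|g\|=\int_0^1g(\varnothing,p)\,dp,\qquad
V_k(g,p)=\EE\Big[g(\xi^p_{\le k},p)\big(1-g(\xi^p_{\le k},p)\big)\Big].
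\]

\begin{lemma}\label{lem:G}
Every $g\in\mathcal G$ has the following properties.
\begin{enumerate}
\item[(a)] $g(w,p)$ is nonincreasing in $w$ among words of equal length, and $g(w,p)=p\,g(w1,p)+(1-p)\,g(w0,p)$.
\item[(b)] $\int_0^1V_{k_l}(g,p)\,dp\le1/l$ for all $l$.
\item[(c)] $g(\varnothing,p)\le4\|g\|^2/p^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (b) is preserved under limits in $\mathcal M^W$. Properties (a) and (c) are preserved for almost every $p$, and then for every $p$ by right-continuity. So it suffices to treat $g=g_\phi$. There (a) is clear and (b) says that $\phi$ is sorted.

For (c) we use the sprinkling argument familiar from~\cite{BT}. Write $\mu(p)=g_\phi(\varnothing,p)$, and let $x,y$ be independent copies of $\xi^{p/2}$. Their coordinatewise maximum $x\vee y$ has bias at most $p$, and $\phi(x\vee y)\le\phi(x)\phi(y)$. Hence $\mu(p)\le\mu(p/2)^2$. Since $\mu$ is nonincreasing, we also have $(p/2)\,\mu(p/2)\le\|g_\phi\|$.
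\end{proof}

For $g\in\mathcal G$ define $f_g(1,x)=0$ and
\[
f_g(p,x)=\ind\Big[\limsup_{k\to\infty}g(x_{\le k},p)>\tfrac12\Big]\qquad(0<p<1).
\]
Each $f_g$ is a test, and the map is jointly Borel in $(g,p,x)$. Say that $g$ is \emph{regular at} $p\in(0,1)$ if every $g(w,\cdot)$ is continuous at $p$ and $V_k(g,p)\to0$. The regular pairs $(g,p)$ form a Borel set. Each $g_\phi$ is regular at every $p\in(0,1)$, with $f_{g_\phi}(p,\cdot)=\phi$.

By Lemma~\ref{lem:G}(a), $g(\xi^p_{\le k},p)$ is a martingale with values in $[0,1]$. Consequently $V_k(g,p)$ is nonincreasing in $k$. By Lemma~\ref{lem:G}(b), every $g$ is therefore regular at almost every $p$. At a regular point the limit of the martingale lies in $\{0,1\}$ almost surely, so it equals $f_g(p,\xi^p)$. Then $g(\xi^p_{\le k},p)$ is the conditional expectation of this Boolean variable given $\xi^p_{\le k}$, and so
\begin{equation}\label{eq:trunc}
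\EE\big|f_g(p,\xi^p)-g(\xi^p_{\le k},p)\big|=2V_k(g,p).
\end{equation}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem~\ref{thm:class}, necessity]
Regard $\lambda_N$ as a measure on $\mathcal G$ through $\phi\mapsto g_\phi$. We have
\[
\int\|g\|\,\lambda_N(dg)=\int_0^1\ell_N(p)\,dp\le\int_0^1(-\ln p)\,dp=1 .
\]
Since $\mathcal G$ is compact, the measures $\|g\|\lambda_N(dg)$ converge weakly along a subsequence to a finite measure $\rho$. On $\Theta=\{g:\|g\|>0\}$ define the $\sigma$-finite measure $\nu(dg)=\|g\|^{-1}\rho(dg)$, and attach the test $f_g$ to $g$. By Fubini's theorem there is a set $Z\subseteq(0,1)$ of full Lebesgue measure such that, for each $p\in Z$, $\rho$-almost every $g$ is regular at $p$.

Fix $m$ and $q\in Q_m$ with $p_1,\ldots,p_m\in Z$. Define
\[
\Phi(g)=\EE\prod_jf_g(p_j,X^j),\qquad
\Phi_k(g)=\EE\prod_jg(X^j_{\le k},p_j),\qquad
U_k(g)=2\sum_jV_k(g,p_j).
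\]
All factors lie in $[0,1]$. So~\eqref{eq:trunc} gives
\begin{equation}\label{eq:Phi}
|\Phi(g)-\Phi_k(g)|\le U_k(g)
\end{equation}
whenever $g$ is regular at every $p_j$. This holds almost everywhere for $\nu$ and for each $\lambda_N$.

Let $\Psi$ be either $\Phi_k$ or $U_k$. It is a polynomial in finitely many values $g(w,p_j)$, so it is continuous at $\rho$-almost every $g$. By Lemma~\ref{lem:G}(a) and (c),
\begin{equation}\label{eq:dom}
0\le\Psi(g)\le2\sum_jg(\varnothing,p_j)\le C\|g\|^2,\qquad C=8\sum_jp_j^{-2}.
\end{equation}
Hence $\Psi(g)/\|g\|$, taken to be $0$ where $\|g\|=0$, is a bounded Borel function that is continuous at $\rho$-almost every $g$. Weak convergence now gives $\int\Psi\,d\lambda_N\to\int\Psi\,d\nu$ along the subsequence.

We have $h_N(q)=\int\Phi\,d\lambda_N$, and $h_N(q)\to h(q)$ by~\eqref{eq:rate}. Integrating~\eqref{eq:Phi} against $\lambda_N$ and passing to the limit yields
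\[
\Big|h(q)-\int\Phi_k\,d\nu\Big|\le\int U_k\,d\nu .
\]
Integrating~\eqref{eq:Phi} against $\nu$ then gives $|h(q)-\int\Phi\,d\nu|\le2\int U_k\,d\nu$. As $k\to\infty$, $U_k\to0$ almost everywhere for $\nu$, and $U_k$ is dominated by the $\nu$-integrable function $C\|g\|^2$. Therefore
\begin{equation}\label{eq:ident}
h(q)=\int\EE\prod_jf_g(p_j,X^j)\,\nu(dg)\qquad\text{whenever }p_1,\ldots,p_m\in Z .
\end{equation}

For $m=1$, this is the calibration~\eqref{eq:cal} at every $p\in Z$. The left-hand side of~\eqref{eq:cal} is nonincreasing in $p$, the right-hand side is continuous, and $Z$ is dense. So~\eqref{eq:cal} holds on $(0,1)$, and at $p=1$ both sides vanish. Thus $\nu$ is a calibrated family.

By the sufficiency part, $i_\cap^\nu$ is admissible. So both $h$ and $h^\nu$ are continuous on $Q_m$ by Lemma~\ref{lem:events}. By~\eqref{eq:ident} they agree on a set of full Lebesgue measure in $Q_m$, and hence everywhere. Lemma~\ref{lem:target} now gives $i_\cap=i_\cap^\nu$.
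\end{proof}

\section{\label{apx:C}The value on XOR: supporting proofs}

\subsection{Uniqueness of $i_\cap^{\sx}$}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Part (i) follows from~\eqref{eq:sandwich} and the union bound $1-q(\mathbf0)\le m\max_jp_j$.

For (ii), let $q_0$ be the uniform distribution on $\{0,1\}^2$. At every realization of XOR the indicators of the two source events have distribution $q_0$. Given the target, the two events coincide and have probability $\frac12$, so the misinformative component is $\ln2$ by~\eqref{eq:sandwich}. Thus $\chi=h(q_0)-\ln2$, and~\eqref{eq:sandwich} gives $\ln(4/3)\le h(q_0)\le\ln2$.

For (iii), the measure $i_\cap^{\sx}$ has $h(q_0)=\ln(4/3)$. Conversely, suppose that $h^\nu(q_0)=\ln(4/3)$. We first identify the tests at the biases $\frac12$ and $\frac34$, then their weights, and then their behavior at all other biases.

\emph{The tests at two biases.} Let $x,y$ be independent copies of $\xi^{1/2}$, so that $x\vee y$ is distributed as $\xi^{3/4}$. By monotonicity,
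\[
f_\theta(\tfrac34,x\vee y)\le f_\theta(\tfrac12,x)\,f_\theta(\tfrac12,y).
\]
After taking expectations and integrating over $\theta$, both sides give $\ln(4/3)$. So, outside a $\nu$-null set of $\theta$, the functions $u=f_\theta(\frac12,\cdot)$ and $v=f_\theta(\frac34,\cdot)$ satisfy
\begin{equation}\label{eq:and}
u(x)\,u(y)=v(x\vee y)\quad\text{almost surely}.
\end{equation}

Fix such a $\theta$. Write $x^{k\to b}$ for $x$ with its $k$th entry set to $b$. Let $J=J(\theta)$ be the set of all $k$ for which $u(x^{k\to0})\ne u(x^{k\to1})$ with positive probability. It depends measurably on $\theta$. Equation~\eqref{eq:and} remains true when one entry of $x$ and of $y$ is fixed. Since $x^{k\to0}\vee y^{k\to1}=x^{k\to1}\vee y^{k\to1}$, it gives
\[
\big(u(x^{k\to0})-u(x^{k\to1})\big)\,u(y^{k\to1})=0\quad\text{almost surely}.
\]
By the independence of $x$ and $y$, we get $u(y^{k\to1})=0$ almost surely for every $k\in J$. Hence $u(x)\le e_J(x)$ almost surely, where $e_J(x)=\ind[x_k=0\text{ for all }k\in J]$.

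If $\EE u(x)>0$, then $J$ must be finite. On the event $e_J(x)=1$, the function $u$ is almost surely invariant under flipping any entry outside $J$. By Kolmogorov's zero--one law it is almost surely constant there, and the constant is $1$. In this case put $e_\theta=e_J$. If $\EE u(x)=0$, then $J$ is empty, and we put $e_\theta=0$. In both cases~\eqref{eq:and} shows that
\begin{equation}\label{eq:twobias}
f_\theta(p,\xi^p)=e_\theta(\xi^p)\quad\text{almost surely, for }p=\tfrac12\text{ and }p=\tfrac34 .
\end{equation}

\emph{The weights.} Let $p\le\frac34$. Couple $\xi^p$ with a sequence $\xi'\ge\xi^p$ of independent bits that agrees with $\xi^p$ on $J$ and has bias $\frac34$ elsewhere. As $J$ is finite, the distribution of $\xi'$ is absolutely continuous with respect to that of $\xi^{3/4}$. By monotonicity and~\eqref{eq:twobias}, almost surely
\[
f_\theta(p,\xi^p)\ge f_\theta(\tfrac34,\xi')=e_\theta(\xi')=e_\theta(\xi^p).
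\]
For $p\ge\frac12$, the same argument with $\xi'\le\xi^p$ of bias $\frac12$ outside $J$ gives the opposite inequality. Thus, almost surely,
\begin{equation}\label{eq:onesided}
f_\theta(p,\xi^p)\ge e_\theta(\xi^p)\ \text{ if }p\le\tfrac34,\qquad
f_\theta(p,\xi^p)\le e_\theta(\xi^p)\ \text{ if }p\ge\tfrac12 .
\end{equation}
Let $c_k$ be the $\nu$-measure of the set of $\theta$ with $e_\theta\ne0$ and $|J(\theta)|=k$. For $\frac12\le p\le\frac34$ both inequalities hold, and~\eqref{eq:cal} gives
\[
\sum_{k\ge0}c_k(1-p)^k=-\ln p .
\]
So the power series $\sum_kc_kz^k$ converges for $|z|\le\frac12$ and agrees with $-\ln(1-z)$ on $[\frac14,\frac12]$. By the identity theorem, $c_0=0$ and $c_k=1/k$ for $k\ge1$.

\emph{All biases.} It follows that $\int\EE e_\theta(\xi^p)\,\nu(d\theta)=-\ln p$ for every $p\in(0,1]$. At each $p$, the two sides of~\eqref{eq:onesided} are therefore ordered and have the same finite integral. So they agree for almost every $(\theta,\xi^p)$. For any $m$ and $q\in Q_m$ we conclude that
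\[
h^\nu(q)=\int\EE\prod_je_\theta(X^j)\,\nu(d\theta)=\sum_{k\ge1}\frac{q(\mathbf0)^k}k=h^{\sx}(q).\qedhere
\]
\end{proof}

\subsection{The range of the differentiable measures}

\begin{proof}[Proof of Proposition~\ref{prop:k}]
Let $B_l$ be the number of ones among the first $l$ entries of $\xi^p$, and put $F_k(p)=\sum_{l\ge k}\frac1l\Pr[B_l<k]$. Then $F_1(p)=-\ln p$, and
\[
F_{k+1}(p)-F_k(p)=\sum_{l\ge k}\frac1l\Pr[B_l=k]-\frac1k
=\frac1k\sum_{l\ge k}\binom{l-1}{k-1}p^k(1-p)^{l-k}-\frac1k=0 .
\]
So the family is calibrated. Equivalently, if $\tau_k$ is the position of the $k$th one in $\xi^p$, then
\begin{equation}\label{eq:tau}
\EE H_{\tau_k-1}=H_{k-1}-\ln p .
\end{equation}

Let $\tau$ be the first draw at which some $\mfa_j$ has received $k$ draws. All the events pass the $l$th test exactly when $l<\tau$, so $h^{(k)}_{\mP}(\alpha)=\EE H_{\tau-1}-H_{k-1}$. The draws that fall in $\bigcup_j\mfa_j$ are independent samples from the conditional distribution, and they are independent of their positions in the sequence. Moreover, $\tau$ is the position of the $\kappa$th of them. Conditioning on $\kappa$ and using~\eqref{eq:tau} with $p=\mP(\bigcup_j\mfa_j)$ gives~\eqref{eq:k}.

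We have $k\le\kappa\le m(k-1)+1$. So $\EE H_{\kappa-1}$ is a polynomial in the ratios $q(y)/(1-q(\mathbf0))$, and the components are analytic.

The distribution of $\kappa$ for the events $\mfa_j\cap\mfc$ under $\mP$ is the same as for the events $\mfa_j$ under $\mP(\cdot\mid\mfc)$. Hence~\eqref{eq:k} gives
\[
h^{(k)}_{\mP}(\bfa_1\cup\bfc;\ldots;\bfa_m\cup\bfc)=-\ln\mP(\mfc)+h^{(k)}_{\mP(\cdot\mid\mfc)}(\alpha).
\]
Subtracting the same identity for $\mP(\cdot\mid\mft)$ gives~\eqref{eq:scr}.

Finally, by the law of large numbers, $\kappa/k\to\mP(\bigcup_j\mfa_j)/\max_j\mP(\mfa_j)$ almost surely. This ratio stays in $[1,m]$, and $|H_{\kappa-1}-H_{k-1}-\ln(\kappa/k)|\le1/k$. Bounded convergence in~\eqref{eq:k} gives $h^{(k)}_{\mP}(\alpha)\to-\ln\max_j\mP(\mfa_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
By Theorem~\ref{thm:rigid}(ii), the first claim only requires us to exclude $\chi=0$. For $q$ near $q_0$, define a distribution in the interior of the simplex by
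\[
\mP(T=1,S=y)=\tfrac18,\qquad\mP(T=0,S=y)=q(y)-\tfrac18\qquad(y\in\{0,1\}^2).
\]
At the realization $t=1$, $s=(1,1)$, the shared information is $h(q)-h(q_0)$. So $h$ is differentiable at $q_0$.

Suppose that $\chi=0$, that is, $h(q_0)=\ln2$. By~\eqref{eq:sandwich}, each of the functions $-\ln p_1-h(q)$ and $-\ln p_2-h(q)$ then has a minimum at $q_0$. Hence $\ln p_1$ and $\ln p_2$ have the same derivative at $q_0$ along the simplex. This is false, since moving mass from $(0,0)$ to $(1,0)$ changes $p_1$ and leaves $p_2$ fixed.

For the second claim, Proposition~\ref{prop:k} shows that the XOR values of the measures $i_\cap^{(k)}$ start at $\ln(2/3)$ and tend to $0$. Admissibility, analyticity of the components, and~\eqref{eq:scr} are all preserved under convex combinations. The convex combinations of $i_\cap^{(1)}$ and $i_\cap^{(k)}$, for $k\ge1$, therefore attain every value in $[\ln(2/3),0)$.
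\end{proof}

\end{document}
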